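# Joint Probing and Play with General Rates: What Lipschitz Statistics Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with probing (CBwP), a scheduler sees a context, inspects $K$ of $N$ arms, and then plays one arm. The model assumes that mean rewards are Lipschitz in the context, but its regret analysis covers Bernoulli rewards only. We determine what this assumption, and stronger ones of the same kind, give for general rewards. With Lipschitz means, the largest long-run fraction of the optimal reward that can be guaranteed is exactly $(N+K^2)/(N(K+1))$. If $K<N/2$ and the first $r$ moments are Lipschitz in a $d$-dimensional context, the minimax regret is $\Theta(T\min\{1,\log(2K)(1/r+d/\log T)\})$. It is therefore of order $T/\log T$ even when every moment is Lipschitz. For the best choice of $r$ Lipschitz statistics, the long-run regret per round is of order $\min\{1/r,Kr^{-3/2}\}$, up to a factor $\log^{3/2}(2K)$.

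## I. Introduction

A mobile client seldom returns to exactly the same position, so a scheduler has to predict link quality from measurements taken nearby. Contextual bandits justify this by assuming that the mean rate of each access point (AP) changes slowly with location. For ordinary AP selection nothing more is needed. The best decision depends on the means alone, and regret $\tilde O(T^{(d+1)/(d+2)})$ is achievable in dimension $d$ [2].

Xu, Zhang, Pathak and Zheng [1] added a probing stage to this model. Their scheduler measures the current rates of $K$ APs and then uses any AP, measured or not. They allow arbitrary rate distributions and keep the Lipschitz condition on the means. Their regret bound is for Bernoulli rates, where the mean identifies the distribution.

For other distributions, the usefulness of a probe depends on more than the mean. A steady link and an intermittent link may have the same average rate, yet only the second is worth measuring. This leads to the question of this paper: *how well can one probe when only the mean, or only a list of statistics, varies smoothly with the context?*

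We answer it in three settings.

- **Means (Theorem 1).** For all $1\le K<N$, the best achievable fraction of the optimal reward is exactly
$$\alpha\triangleq\frac{N+K^2}{N(K+1)}<1 .$$
The general model of [1] therefore has linear minimax regret, already with three possible rates. For $N\ge K+2$, uniformly random probing attains $\alpha$.
- **Moments (Theorem 2).** For $K<N/2$, we find the minimax regret under $r$ Lipschitz moments up to absolute constants. The long-run loss per round is of order $\min\{1,\log(2K)/r\}$. With all moments Lipschitz, the regret is still of order $T/\log T$.
- **Arbitrary statistics (Theorem 3).** For $K<N/2$, no finite list of Lipschitz statistics permits sublinear regret. Up to a factor $\log^{3/2}(2K)$, a histogram is the best list of length $r$ when $K\ge\sqrt r$. For smaller $K$, a hashed multiscale summary reduces the loss from $1/r$ to $Kr^{-3/2}$, and this is optimal up to the same factor.

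The dependence on $K$ comes from an asymmetry. Among $K$ probes, a high rate of probability $1/K$ matters, while much larger changes at low rates may not matter at all. The lower bounds in Theorems 2 and 3 use large changes at low rates to conceal a small change at high rates.

## II. Related Work

The closest work is [1]. A follow-up [3] treats non-adaptive probing with general distributions by pooling observations made under the same context. When the distributions are the same in every round, regret $\tilde O(\sqrt T)$ is known for broad classes of adaptive stochastic problems [4]–[6]. Bounded regret is possible when the benchmark is a single arm [7], [8], and approximation schemes exist when the distributions are known [9]. These results do not address distributions that change with the context while only some of their statistics stay smooth.

Decisions based on moments go back to Scarf [10] and have been studied for auctions [11] and optimal stopping [12]. Kong and Valiant [13] show that $r$ moments determine a distribution on an interval to within $O(1/r)$ in Wasserstein distance. Applied arm by arm, this gives a probing loss of $O(K/r)$. We reduce $K$ to $\log(2K)$ and prove that this is tight. Moment matching is a standard lower bound method [14], [15]. Here we need matched pairs whose upper tails also have mass $O(1/K)$.

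We borrow three further tools. Lemma 1 is an approximate version of the strong monotonicity argument of Guo et al. [16]. Lemma 5 uses a classical Jackson-type kernel. Lemma 7 is the classical $r^{-3/2}$ width estimate associated with Gluskin, Kashin and Höllig (see [17, Ch. VII]), whose proof we include because we need bounded coefficients. Lemma 8 is an asymmetric relative of rank bounds for perturbed identity matrices [18].

## III. System Model and Problem Formulation

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $[y]$ for the unit point mass at $y$.

### A. CBwP with Lipschitz Statistics

There are $N$ arms and a probing budget $1\le K<N$. The context space is $[0,1]^d$ with the sup-norm distance $\mathcal D$. An *instance* consists of distributions $\Phi(a|x)$ on $[0,1]$ and a context sequence $x_1,\dots,x_T$ fixed in advance. The horizon $T$ is known.

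In round $t$, arm $a$ has a reward drawn from $\Phi(a|x_t)$, independently across arms and rounds. The learner sees $x_t$ and adaptively probes up to $K$ arms, observing their rewards. It then plays any arm and collects that arm's reward.

For a tuple $P=(P_1,\dots,P_N)$ of distributions, let $W(P)$ be the best one-round expected reward of a policy that knows $P$. Put $\mathrm{OPT}=\sum_tW(\Phi(\cdot|x_t))$, and let $\mathrm{ALG}$ be the learner's expected total reward.

A *statistic* is a Borel function $f:[0,1]\to[0,1]$. For a family $\mathcal F$ of statistics, an instance is *$\mathcal F$-Lipschitz* if
$$\Big|\int f\,d\Phi(a|x)-\int f\,d\Phi(a|x')\Big|\le\mathcal D(x,x')\qquad\text{for all } f\in\mathcal F,\ a,\ x,\ x'.$$
The minimax regret $R_{\mathcal F}(T)$ is the infimum over learners of the supremum of $\mathrm{OPT}-\mathrm{ALG}$ over these instances. Let $\mathcal M_r=\{y,y^2,\dots,y^r\}$, allowing $r=\infty$. The assumption in [1] is $\mathcal F=\mathcal M_1$.

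### B. Offline Problem with Approximate Distributions

As observed in [1], the one-round problem is a dynamic program on states $(S,z)$, where $S$ is the probed set and $z$ is the largest value seen. For a tuple $Q$, its value function is
$$U(S,z)=\begin{cases}\max\big\{z,\ \max_{b\notin S}\int y\,dQ_b\big\},&|S|=K,\\[2pt] \max_{a\notin S}\int U(S\cup\{a\},\max\{z,y\})\,dQ_a(y),&|S|<K.\end{cases}$$
We have $W(Q)=U(\emptyset,0)$. Let $\pi_Q$ be the policy that takes a maximizing action in every state.

For a measure $P$ on $[0,1]$ and $z\ge0$, define $s_P(z)=\int(y-z)^+\,dP(y)$. Let $Q^\delta$ be the tuple obtained by replacing each reward $Y$ with $(Y-\delta)^+$.

**Lemma 1.** *Let $\delta,\varepsilon\ge0$. Suppose that for all $a$ and all $z\ge0$,*
$$s_{Q_a}(z+\delta)\le s_{P_a}(z)+\varepsilon,\qquad s_{P_a}(z+\delta)\le s_{Q_a}(z)+\varepsilon.\tag{1}$$
*Then $\pi_{Q^\delta}$ earns at least $W(P)-2\delta-2(K+1)\varepsilon$ under $P$.*

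*Proof.* First let $Q'$ and $P'$ be any tuples with $s_{Q'_a}\le s_{P'_a}+\varepsilon$ for all $a$, and let $U$ be the value function of $Q'$. By backward induction, $U(S,\cdot)$ is nondecreasing, convex and 1-Lipschitz. So is $\psi(y)=U(S\cup\{a\},\max\{z,y\})$.

Such a function can be written as $\psi(0)+\int(y-u)^+\,d\nu(u)$, where $\nu$ is a positive measure of mass at most 1. Hence $\int\psi\,dP'_a\ge\int\psi\,dQ'_a-\varepsilon$. When $\pi_{Q'}$ runs under $P'$, each probe therefore lowers the expectation of $U$ by at most $\varepsilon$. The final play loses at most another $\varepsilon$, since $s(0)$ is the mean. Thus $\pi_{Q'}$ earns at least $W(Q')-(K+1)\varepsilon$ under $P'$.

Since $s_{Q_a^\delta}(z)=s_{Q_a}(z+\delta)$, this applies to $(Q',P')=(Q^\delta,P)$ and to $(Q',P')=(P^\delta,Q)$. So $\pi_{Q^\delta}$ earns at least $W(Q^\delta)-(K+1)\varepsilon$ under $P$, and $W(Q)\ge W(P^\delta)-(K+1)\varepsilon$.

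Finally, $W(Q^\delta)\ge W(Q)-\delta$, because a policy that observes $(Y-\delta)^+$ can resample $Y$ from its conditional law and pass it to $\pi_Q$. The same holds for $P$. Combining the four inequalities proves the lemma. ∎

### C. Offline Problem with Known Means

Suppose that we only have estimates $m_a>0$ of the means $\mu_a$. The **mean rule** chooses its probed set $S$ as follows.

- If $N\ge K+2$, then $S$ is a uniformly random set of $K$ arms.
- If $N=K+1$, then $S$ omits arm $b$ with probability $w_b=\max\{w,\lambda/m_b\}$. Here $w=(N-1)/N^2$, and $\lambda>0$ is chosen so that $\sum_bw_b=1$. This is possible because $Nw<1$.

The rule then plays the arm with the largest score. The score of a probed arm is its observed reward, and the score of an unprobed arm is its estimate.

**Lemma 2.** *If $|m_a-\mu_a|\le\zeta$ for all $a$, the mean rule earns at least $\alpha W(P)-2\zeta$.*

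*Proof.* Let $Y_a$ be the rewards, let $M=\max_aY_a$, and let $a^\star$ be the first arm attaining $M$. Clearly $W(P)\le\mathbb EM$. By independence, the rule earns at least its expected largest score minus $\zeta$. It suffices to show that the expected largest score is at least $\alpha W(P)-\zeta$.

*Case $N\ge K+2$.* Order the arms so that $m_1\ge\dots\ge m_N$, and let $\bar m$ be the average of $m_1,\dots,m_{K+1}$. Any policy probes or plays at most $K+1$ arms, and its reward is at most the sum of their values. Whether it uses arm $a$ is independent of $Y_a$. Hence $W(P)\le(K+1)(\bar m+\zeta)$.

Condition on all rewards. With probability $K/N$ we have $a^\star\in S$, and then the largest score is at least $M$. Otherwise $S$ is a uniform $K$-subset of the other $N-1$ arms. For $j\le K+1$, it then contains all of $1,\dots,j$ with probability at most
$$\prod_{i=0}^{j-1}\frac{K-i}{N-1-i}\le\prod_{i=0}^{j-1}\frac{K-i}{K+1-i}=1-\frac j{K+1}.$$
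So the smallest unprobed index is stochastically at most a uniform element of $\{1,\dots,K+1\}$, and its estimate has expectation at least $\bar m$. The expected largest score is therefore at least
$$\frac KN\,\mathbb EM+\Big(1-\frac KN\Big)\bar m\ \ge\ \Big(\frac KN+\frac{N-K}{N(K+1)}\Big)W(P)-\zeta=\alpha W(P)-\zeta .$$

*Case $N=K+1$.* Here $\alpha=1-w$. Let $\theta_b=\Pr(a^\star=b)$, and let $\ell_b$ be $\mathbb EM$ minus the expected largest score when $b$ is omitted. Then $\ell_b\le\mathbb E[(Y_b-m_b)\mathbf 1\{a^\star=b\}]$, which gives
$$\sum_b\ell_b\le\mathbb EM-\sum_b\theta_bm_b,\qquad \ell_b\le(1-\theta_b)m_b+\zeta .$$
Weight the first inequality by $w$ and the second by $w_b-w\ge0$, and add:
$$\sum_bw_b\ell_b\le w\,\mathbb EM-\sum_b\theta_bw_bm_b+\sum_b(w_b-w)m_b+\zeta .$$
The first sum on the right is at least $\lambda$. The second equals $\lambda\sum_b(1-w/w_b)$. Since $\sum_b1/w_b\ge N^2$, it is at most $\lambda(N-wN^2)=\lambda$. So the expected largest score is at least $(1-w)\mathbb EM-\zeta$. ∎

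## IV. The Plug-in Algorithm and Its Optimality

### A. Algorithm Description

All of our upper bounds use one algorithm. Only its one-round rule changes.

> **Algorithm 1** (for $T\ge N^2$)
>
> 1. Partition $[0,1]^d$ into cubes of side $1/\lfloor T^{1/(8d)}\rfloor$.
> 2. During the first $N\lceil T^{1/4}\rceil$ visits to a cube, probe and play the arms in rotation, one per round. Let $Q_a$ be the empirical distribution of arm $a$ in that cube.
> 3. On later visits, apply the chosen rule. This is either $\pi_{Q^\delta}$ or the mean rule with $m_a=\int y\,dQ_a+1/T$.

**Claim 1.** *Step 2 takes at most $2T^{7/8}$ rounds in total. On an $\mathcal F$-Lipschitz instance, every round $t$ of Step 3 and every $f\in\mathcal F$ satisfy*
$$\mathbb E\max_a\Big|\int f\,dQ_a-\int f\,d\Phi(a|x_t)\Big|\le\eta\triangleq CT^{-1/(9d)}.$$

*Proof.* There are at most $T^{1/8}$ cubes and $N\le\sqrt T$, which gives the first statement. Each empirical average has bias at most $2T^{-1/(8d)}$. By Hoeffding's lemma, the largest of the $N$ fluctuations has expectation at most $\sqrt{\log(2N)/(2T^{1/4})}\le CT^{-1/9}$. ∎

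### B. Hard Instances

A *hidden-label problem* is the following one-round problem. Among a designated group of arms, a uniformly random set of $K$ arms has law $P'$ and the others have law $P$. Any arm outside the group has a fixed law. The policy is not told the labels.

Given any probing history, the unprobed arms of the group are exchangeable. Hence the labels that a policy encounters are distributed as a sample without replacement, however it chooses its probes.

**Lemma 3.** *Suppose that a hidden-label problem always has $W\ge v^\star$, while no policy earns more than $v\le v^\star$ on average. Let $n_T=\lceil T^{2/d}\rceil$, and suppose that $|\int f\,d(P'-P)|\le1/n_T$ for all $f\in\mathcal F$. Then:*

*(a) every learner has an $\mathcal F$-Lipschitz instance with $\mathrm{OPT}\ge v^\star T$ and $\mathrm{ALG}\le vT+1$;*

*(b) $R_{\mathcal F}(T)\ge(v^\star-v)T/2$.*

*Proof.* Draw independent labelings at the points of the grid $\{0,1/n_T,\dots,1\}^d$. For an arm $a$ of the group, let $\theta_a(x)$ be the maximum of $(1-n_T\mathcal D(x,g))^+$ over the grid points $g$ where $a$ has label $P'$, or zero if there are none. Set
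$$\Phi(a|x)=P+\theta_a(x)(P'-P).$$
This agrees with the labels on the grid. It is $\mathcal F$-Lipschitz because $\theta_a$ is $n_T$-Lipschitz.

Draw the contexts independently and uniformly from the grid. The grid has at least $T^2$ points, so the expected number of rounds with a previously seen context is at most $1/2$. At a new context the labels are independent of the past, and the learner earns at most $v$ on average. At a repeated context, its reward is at most 1 and its expected regret is nonnegative. Both statements follow by averaging. ∎

**Lemma 4.** *Let $K<N/2$, $z_0\in[0,1]$ and $\gamma>0$. Suppose that $P$ and $P'$ both have mean at most $z_0$ and mass at most $1/(4K)$ above $z_0$. Suppose also that $\Delta=s_{P'}-s_P$ satisfies $\Delta(z_0)\ge\gamma$, and $\Delta(z)\ge-\gamma$ for all $z>z_0$. Then some hidden-label problem built from $P$ and $P'$ has $v^\star-v\ge K\gamma/4$.*

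*Proof.* Give one arm the constant reward $z_0$, and let the other $N-1\ge2K$ arms form the group. Let $\varphi(j)$ be the expected maximum of $z_0$, of $j$ draws from $P'$, and of $K-j$ draws from $P$. A policy that knows the labels can earn $v^\star=\varphi(K)$.

An unprobed arm has conditional mean at most $z_0$. So a policy that does not know the labels earns at most $v=\mathbb E\varphi(J)$, where $J$ is hypergeometric with mean $K^2/(N-1)\le K/2$.

Now $\varphi(j+1)-\varphi(j)=\mathbb E\Delta(Z)$, where $Z$ is the maximum of $z_0$ and the other $K-1$ draws. Since $\Pr(Z=z_0)\ge3/4$, each increment is at least $\gamma/2$. Therefore $v^\star-v\ge(\gamma/2)(K-\mathbb EJ)\ge K\gamma/4$. ∎

### C. Theoretical Analysis for Lipschitz Means

**Theorem 1.** *Let $1\le K<N$ and $T\ge N^2$. On every $\mathcal M_1$-Lipschitz instance, Algorithm 1 with the mean rule satisfies*
$$\mathrm{ALG}\ge\frac{N+K^2}{N(K+1)}\,\mathrm{OPT}-CT^{1-1/(9d)}.$$
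*Conversely, for each $\alpha'>\alpha$ there is a $c'>0$, independent of $T$, such that every learner has an $\mathcal M_1$-Lipschitz instance with $\mathrm{ALG}\le\alpha'\,\mathrm{OPT}-c'T+1$.*

*Proof.* The first statement follows from Lemma 2 and Claim 1.

For the converse, let all $N$ arms form the group, with $P=[\mu]$ and $P'=\mathrm{Bernoulli}(\mu)$. Probing the $K$ Bernoulli arms and falling back on a constant arm earns $v^\star=1-(1-\mu)^{K+1}$.

A policy that does not know the labels probes at most $K^2/N$ Bernoulli arms in expectation. Its expected reward is at most $\mu$ plus the expected sum of their values, so we may take $v=\mu(1+K^2/N)$. As $\mu\to0$, we have $v/v^\star\to\alpha$. Fix $\mu$ so small that $v\le v^\star$ and $c'=\alpha'v^\star-v>0$, and apply Lemma 3(a). ∎

*Remark 1.* For Bernoulli rewards it is optimal to use only the $K+1$ arms with the largest means [1, Lemma 3]. In general this can earn a fraction arbitrarily close to $1/(K+1)$ when $N\ge2K+1$. Take $K$ Bernoulli arms with a small mean $\mu$, and let all other arms be constant and slightly above $\mu$. For $N\ge K+2$, the optimal fraction $\alpha$ is attained by random probing with greedy play, which appears in [1] as a baseline.

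### D. Theoretical Analysis for Lipschitz Moments

In Lemma 1, the error $\varepsilon$ is multiplied by $K+1$ but the shift $\delta$ is not. The next lemma makes $\varepsilon$ exponentially smaller than $\delta$ when the moments agree.

**Lemma 5.** *Let $n\ge2$, let $k$ be a positive odd integer, and put $\delta=8/k$. Suppose that for every $a$, the first $2nk$ moments of $P_a$ and $Q_a$ differ by at most $\zeta$. Then (1) holds with $\varepsilon=2\cdot4^{-n}\delta+5\cdot7^{2nk}\zeta$.*

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial, so that $|\mathsf T_k(v)|=|\sin(k\arcsin v)|$. Let $V$ have density on $[-1,1]$ proportional to the polynomial $(\mathsf T_k(v)/(kv))^{2n}$. This polynomial is at least $(2/\pi)^{2n}$ for $|v|\le1/k$, and it is at most $(k|v|)^{-2n}$ throughout $[-1,1]$. Hence
$$\mathbb E\big(|V|-\tfrac\delta2\big)^+\le k\Big(\frac\pi2\Big)^{2n}\int_{4/k}^\infty v\,(kv)^{-2n}\,dv\le\frac8k\Big(\frac\pi8\Big)^{2n}\le4^{-n}\delta .$$

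If $z+\delta>1$, then (1) is trivial. Otherwise put $g(y)=\mathbb E(y-z-\delta/2-V)^+$ for $y\in[0,1]$. Since $y-z-\delta/2\in[-1,1]$, this is a double integral of the density, hence a polynomial of degree at most $2nk$. It takes values in $[0,2]$ and satisfies
$$(y-z-\delta)^+-4^{-n}\delta\le g(y)\le(y-z)^++4^{-n}\delta.\tag{2}$$

The coefficients of $g$ in the basis $\mathsf T_j(2y-1)$ have absolute value at most 4. By the three-term recurrence, the absolute values of the monomial coefficients of $\mathsf T_j(2y-1)$ sum to at most $7^j$. Thus $|\int g\,d(P_a-Q_a)|\le5\cdot7^{2nk}\zeta$. Integrating (2) gives both inequalities in (1). ∎

For the lower bound, we hide an isolated high value behind a heavy cluster of lower values.

**Lemma 6.** *For integers $q\ge1$ and $2\le L\le q+1$, there are positive measures $A,B$ on $[0,1/2]$ and a number $\delta\ge cL/q$ such that:*

1. *$A$ and $B$ have the same moments of orders $0,\dots,q$;*
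2. *each has total mass at most $8^L+2$, and mass at most 2 above $1/4$;*
3. *$s_A(1/4)\ge\delta$ and $s_B(1/4)\le\delta/2$.*

*Proof.* Let $\tau\le1/2$ be a small absolute constant. Lagrange extrapolation from the nodes $0,-\tau,\dots,-(L-1)\tau$ to the point $L\tau$ has coefficients
$$\beta_j=\prod_{0\le i<L,\ i\ne j}\frac{L+i}{i-j},\qquad |\beta_j|\le\binom{2L-1}L\binom{L-1}j .$$
In particular, $\sum_j|\beta_j|\le8^L$. Put $\sigma_0=[L\tau]-\sum_j\beta_j[-j\tau]$. By the Hermite–Genocchi formula for the interpolation remainder, there is a random variable $Z\in[-L\tau,L\tau]$ such that every smooth $g$ satisfies
$$\int g\,d\sigma_0=\tau^L\binom{2L-1}L\,\mathbb E\,g^{(L)}(Z).\tag{3}$$

We now remove the low frequencies of $\sigma_0$. Fix a real Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\xi)=\int e^{-i\xi u}\kappa(u)\,du$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\rho=\sigma_0*\kappa$ and $\sigma=\sigma_0-\rho(u)\,du$. Then $\hat\sigma=\hat\sigma_0(1-\hat\kappa)$ vanishes on $[-1,1]$.

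By Cauchy–Schwarz and Plancherel,
$$\int(1+|u|)\,|\kappa^{(L)}(u)|\,du\le C\big\|(1-\partial_\xi^2)(\xi^L\hat\kappa)\big\|_2\le CL^22^L .$$
Applying (3) to $g=\kappa(u-\cdot)$ and integrating in $u$ gives
$$\int(L\tau+|u|)\,|\rho(u)|\,du\le CL^3(8\tau)^L\le L\tau/4.\tag{4}$$
The last inequality holds for all $L\ge2$ once $\tau$ is small enough.

Let $A$ and $B$ be the images of the positive and negative parts of $\sigma$ under the map
$$y(u)=\frac{1+\sin(u/q)}4 .$$
For $j\le q$, the function $y(u)^j$ has only frequencies in $[-1,1]$. This proves property 1.

Since $L\tau/q\le1$, the nodes $-j\tau$ map to points at most $1/4$. The unit atom at $L\tau$ maps to $1/4+\delta$, where $\delta=\sin(L\tau/q)/4\ge L\tau/(8q)$. By (4), $\int|\rho|\le1/4$. These facts give property 2 and $s_A(1/4)\ge\delta$.

Only $\rho$ contributes to $s_B(1/4)$, and $(y(u)-1/4)^+\le|u|/(4q)$. So (4) gives $s_B(1/4)\le L\tau/(16q)\le\delta/2$. ∎

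**Theorem 2.** *Let $1\le K<N/2$, $T\ge N^2$ and $r\in\{1,2,\dots,\infty\}$. Then, with absolute implied constants,*
$$R_{\mathcal M_r}(T)=\Theta\left(T\min\Big\{1,\ \log(2K)\Big(\frac1r+\frac d{\log T}\Big)\Big\}\right).$$

*Proof.* For the upper bound, put
$$q=\min\Big\{r,\Big\lfloor\frac{\log T}{36d}\Big\rfloor\Big\},\qquad n=2+\lceil\log_4K\rceil .$$
If $q<2n$, the claimed order is $T$ and the upper bound is trivial. Otherwise let $k$ be the largest odd integer that is at most $q/(2n)$. Run Algorithm 1 with $\pi_{Q^\delta}$, where $\delta=8/k\le48n/q$.

In a round of Step 3, let $\zeta$ be the largest error among the first $q$ moments of all arms. Claim 1 gives $\mathbb E\zeta\le q\eta\le Cqe^{-4q}$. Since $K+1\le4^n\le2^q$, Lemmas 1 and 5 bound the expected regret of the round by
$$6\delta+10\cdot14^q\,\mathbb E\zeta\le Cn/q .$$
This has the claimed order. Step 2 adds at most $2T^{7/8}\le CT/\log T$.

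For the lower bound, put
$$q=\min\{r,\lceil\log_2n_T\rceil\},\qquad L=\min\{2+\lfloor\log_8K\rfloor,\ q+1\}.$$
Take $A,B,\delta$ from Lemma 6, and let $p=1/(200K)$. The measures $pA$ and $pB$ have the same mass, which is at most $1/3$. Complete them to distributions $P'$ and $P$ by adding mass at 0.

These distributions satisfy Lemma 4 with $z_0=1/4$ and $\gamma=p\delta/2$. Their first $q$ moments agree. If $q<r$, every higher moment differs by at most $2^{-q}\le1/n_T$, because both are supported on $[0,1/2]$. Lemma 3(b) therefore gives
$$R_{\mathcal M_r}(T)\ge c\,\delta T\ge cT\min\{1,\log(2K)/q\}.$$
The result follows because $q\le\min\{r,\ 2+(2/d)\log_2T\}$. ∎

### E. Theoretical Analysis for Arbitrary Statistics

We now allow any $r$ statistics in place of the moments.

**Lemma 7.** *For each $n\ge1$ there is a family of at most $4^{n+1}$ statistics with the following property. For every $z\in[0,1]$, the function $(y-z)^+$ is uniformly within $C8^{-n}$ of a linear combination of them whose coefficients have absolute sum at most 2.*

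*Proof.* Let $\Lambda_{l,j}$ be the hat function of height 1 supported on the $j$-th dyadic interval of length $2^{-l}$. Successive linear interpolation gives
$$(y-z)^+=(1-z)y-\sum_{l\ge0}b_l\,\Lambda_{l,j(l)}(y),\qquad0\le b_l\le2^{-l}/4,$$
where $j(l)$ indexes an interval containing $z$. Put $y$ and all hats of levels $l<2n$ into the family.

For $2n\le l<3n$, take a finite field of size $F_l=2^{\,n-\lfloor(l-2n)/2\rfloor}$. Since $F_l^6\ge2^l$, we can assign distinct polynomials $p_j$ of degree at most 5 over this field to the hats of level $l$. For each pair $(u,u')$ of field elements, add the statistic
$$f_{l,u,u'}=\sum_{j:\,p_j(u)=u'}\Lambda_{l,j}.$$
Distinct polynomials agree in at most 5 points, and hats of the same level do not overlap. So $F_l^{-1}\sum_uf_{l,u,p_j(u)}$ is uniformly within $5/F_l$ of $\Lambda_{l,j}$.

Substitute these approximations into the expansion, and drop the levels $l\ge3n$. The error is at most
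$$\sum_{2n\le l<3n}\frac{5\cdot2^{-l}}{F_l}+8^{-n}\le C8^{-n}.$$
The coefficients have absolute sum at most $1+\sum_lb_l\le2$. The family has at most $4^n+\sum_lF_l^2\le4^{n+1}$ members. ∎

The lower bound needs a perturbation that the statistics cannot see and that may be $K$ times heavier at low rates. For $v\in\mathbb R^n$, define
$$\|v\|_{(i)}=\frac1K\sum_{j<i}|v_j|+\sum_{j\ge i}|v_j| .$$

**Lemma 8.** *Let $b=2+\lceil\log_2K\rceil$ and $n=br$. Let $H\subseteq\mathbb R^n$ be a subspace of codimension at most $r$. Then there are $v\in H$ and an index $i$ with*
$$\|v\|_{(i)}=1,\qquad v_i\ge\min\Big\{\frac12,\frac K{32\sqrt n}\Big\},\qquad|v_j|\le v_i\ \text{ for } j>i .$$

*Proof.* Choose $i$ and $v\in H$ with $\|v\|_{(i)}=1$ to maximize $v_i$, and call the maximum $\varepsilon$. For $j>i$ we have $\|v\|_{(j)}\le1$, so maximality gives $|v_j|\le\varepsilon$.

It remains to bound $\varepsilon$ from below. Put $\chi=n\varepsilon^2/K^2$. We may assume that $\varepsilon\le1/2$ and $\chi\le1$.

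For each $i$, the functional $v\mapsto v_i$ has norm at most $\varepsilon$ on $(H,\|\cdot\|_{(i)})$. Extend it to $\mathbb R^n$ by Hahn–Banach, and let the extension be the $i$-th row of a matrix $E$. Then
$$|E_{ij}|\le\varepsilon/K\ \text{ for } j<i,\qquad|E_{ij}|\le\varepsilon\ \text{ for } j\ge i.$$
The matrix $I-E$ vanishes on $H$, so its rank is at most $r$.

Let $G$ be the upper triangular part of $I-E$, including the diagonal. Then $\det G\ge2^{-n}$, and its Frobenius norm satisfies
$$\|G\|_F^2\le(\sqrt n+n\varepsilon)^2\le4nK^2 .$$
Moreover, $G$ is within Frobenius distance $n\varepsilon/K$ of $I-E$. By the Eckart–Young theorem, the squares of its $n-r$ smallest singular values sum to at most $n\chi$.

Apply the AM–GM inequality separately to the $r$ largest and the $n-r$ smallest squared singular values. Since $n/(n-r)\le2$, we obtain
$$4^{-n}\le(\det G)^2\le(4bK^2)^r(2\chi)^{n-r}.$$
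Hence
$$\frac1{2\chi}\le\big(4^b\cdot4b\cdot K^2\big)^{1/(b-1)}\le16\cdot8\cdot4 .$$
So $\chi\ge2^{-10}$, which means $\varepsilon\ge K/(32\sqrt n)$. ∎

**Theorem 3.** *Let $1\le K<N/2$ and $T\ge N^2$, and put $\omega=\min\{1/r,\ Kr^{-3/2}\}$. Every family $\mathcal F$ of at most $r$ statistics satisfies*
$$R_{\mathcal F}(T)\ge\frac{c\,\omega T}{\log^{3/2}(2K)} .$$
*There is an explicit family $\mathcal F$ of at most $r$ statistics, independent of $T$, with*
$$R_{\mathcal F}(T)\le C\omega T+CKr\,T^{1-1/(9d)} .$$

*Proof.* We begin with the upper bound. In a round of Step 3, let $\zeta$ be the largest estimation error over all arms and statistics. Claim 1 gives $\mathbb E\zeta\le r\eta$. Consider two families.

- The statistics $\mathbf 1\{y>j/r\}$, for $1\le j\le r$, give $Q_a((z+1/r,\infty))\le P_a((z,\infty))+\zeta$ for $z>0$, and likewise with $P_a$ and $Q_a$ exchanged. Integrating over $z$ gives (1) with $\delta=1/r$ and $\varepsilon=\zeta$.
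- For $r\ge16$, the family of Lemma 7 with $n=\lfloor\log_4r\rfloor-1$ gives (1) with $\delta=0$ and $\varepsilon=Cr^{-3/2}+2\zeta$.

Use the second family if $r\ge16$ and $K\le\sqrt r$, and the first otherwise. Lemma 1 and Claim 1 give the stated bound.

For the lower bound, take $n$ as in Lemma 8 and put $h=1/(4n)$. For $1\le j\le n$, let
$$z_j=\tfrac12+(2j-1)h,\qquad \sigma_j=\tfrac12[z_j-h]+\tfrac12[z_j+h]-[z_j].$$
Then $s_{\sigma_j}(z)=\frac12(h-|z-z_j|)^+$, and these functions do not overlap.

Let $H$ consist of the vectors $v$ for which $\sum_jv_j\sigma_j$ integrates every $f\in\mathcal F$ to zero. Take $v$ and $i$ from Lemma 8, and put $\sigma=\frac1{4K}\sum_jv_j\sigma_j$.

The positive and negative parts of $\sigma$ have the same mass. Since $\|v\|_{(i)}=1$, this mass is at most $1/4$, and each part has mass at most $1/(4K)$ above $z_i$. Complete the two parts to distributions $P'$ and $P$ by adding mass at 0. They agree on every statistic in $\mathcal F$, and their means are at most $1/4<z_i$.

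Because $|v_j|\le v_i$ for $j>i$, Lemma 4 applies with threshold $z_i$ and $\gamma=v_ih/(8K)$. Lemma 3(b) now gives
$$R_{\mathcal F}(T)\ge\frac{cT}n\min\Big\{1,\frac K{\sqrt n}\Big\}.$$
The claim follows from $n\le Cr\log(2K)$. ∎

*Remark 2.* A histogram cannot improve on the order $1/r$, even with a single probe. Among $r$ bins, one meets $[1/2,1]$ in an interval of length at least $1/(2r)$. A measure of the form $\sigma_j$ placed inside that interval is invisible to the histogram. Lemmas 3 and 4 then give regret at least $cT/r$.

## V. Conclusion

Once a scheduler can probe, smooth mean rates no longer suffice for learning across locations. They guarantee exactly the fraction $(N+K^2)/(N(K+1))$ of the optimal reward. Further smooth moments reduce the loss only at the rate $\log(2K)/r$, and no finite list of statistics removes it.

Two questions remain. The lower bounds in Theorems 2 and 3 assume $K<N/2$, and we have not determined the corresponding rates when almost every arm can be probed. We also do not know whether the factor $\log^{3/2}(2K)$ in Theorem 3 can be removed.
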